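# Inertia as Gaussian Smoothing in Two-Scale DC Programs: Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial DC algorithm of de Oliveira and Tcheou is observed to pass over poor local minimizers, but its theory guarantees only critical points. We prove that, with weak friction, short steps and a random initial position and velocity, this deterministic iteration responds to a Gaussian smoothing of the objective, uniformly in the dimension $n$. The first DC component must have a Lipschitz gradient; the second may be nonsmooth. We consider objectives $F+W$ whose rough part $W$ is Lipschitz, semiconcave, and removed by smoothing at a small radius not much larger than its length scale. The function $W$ may couple all variables and have height proportional to $n$. Outside an event of exponentially small probability, the iterates follow the heavy-ball method for a smooth $F$ over any fixed time horizon. If $F$ is convex and the initial sublevel set is suitably bounded, they come within $\delta n$ of the global minimum once the scale of $W$ is small enough. Neither this scale nor the number of iterations depends on $n$. On such problems the classical DC algorithm can keep a gap proportional to $n$. Our errors decay only logarithmically in the scale of $W$. For smooth periodic $W$, the tracking error is optimal at this confidence level up to an iterated logarithm.

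**Keywords** DC programming · Heavy-ball method · Gaussian smoothing · Global optimization · Entropy

**Mathematics Subject Classification (2020)** 90C26 · 49J52 · 65K05 · 94A17

## 1 Introduction

This work concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f=f_1-f_2, \tag{1}$$

with $f_1$ and $f_2$ convex. De Oliveira and Tcheou [6] added Polyak's heavy-ball force [15] to the DC algorithm (DCA) of [16]. Their inertial DC algorithm (InDCA) is

$$g_2^k\in\partial f_2(x^k),\qquad x^{k+1}\in\arg\min_x\ f_1(x)-\langle g_2^k+\gamma(x^k-x^{k-1}),x\rangle . \tag{2}$$

They proved that cluster points are critical when $\gamma$ is less than half the strong convexity modulus of $f_2$. You and Niu [19] enlarged this range to half the sum of the moduli of $f_1$ and $f_2$.

The purpose of the inertial term, however, is to find better critical points. In Example 2 of [6] it carries the iterates across a local minimizer, and in the experiments there it lowers the objective of denoising problems with 40,000 variables. Similar observations appear in [2, 13]. We ask which features of a high-dimensional objective the inertial iteration ignores.

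Global guarantees for deterministic momentum methods typically use conditions of Polyak–Łojasiewicz type, which exclude spurious local minimizers; see, for example, [18]. Gradient dynamics are known to stick on wiggly energies [1]. The closest optimization work we know is that of Kong and Tao [11]. They relate large-step gradient descent on multiscale functions to a stochastic iteration, and study momentum numerically. Randomized smoothing and Langevin methods tolerate rough perturbations by drawing new samples at every iteration [10, 12, 20].

In kinetic theory, a spread of velocities is known to average out oscillations in position [7], and this principle is related to the stability of Newtonian flows with rough forces [4]. Such estimates use a bound on the density in phase space. With friction that bound deteriorates exponentially in $n$. A stability result uniform in the number of particles, for a conservative system, is given in [3].

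Our answer is that **inertia performs Gaussian smoothing**. Let $P_r$ denote Gaussian smoothing with standard deviation $r$ in each coordinate. If $\nabla f$ is $\Lambda$-Lipschitz, then $\|\nabla f-\nabla P_rf\|$ can be of order $\Lambda r\sqrt n$. Theorem 1 shows that, along a suitably bounded run with weak friction and short steps, the time average of this difference is only

$$O\Big(\frac{\Lambda r\sqrt n}{\sqrt{\log(1/r)}}\Big).$$

This holds outside a set of initial states of probability $e^{-pn}$, for any fixed $p$, with a constant independent of $n$. No separability, periodicity or locality is assumed. A second part of the theorem allows a nonsmooth $f_2$. For two-scale objectives $F+W$, we deduce that InDCA follows the heavy-ball method for a smooth $F$ (Theorem 2) and nearly solves (1) globally when $F$ is convex (Theorem 3). To our knowledge, these are the first dimension-free guarantees that a momentum method without injected noise passes over spurious local minimizers of a general class of objectives.

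The proof rests on the fact that friction removes only $O(n)$ entropy in bounded time. To remain correlated with the rough part of $f$, the velocity would have to lose entropy of order $n$ at each of about $\log(1/r)$ scales. Playing an $O(n)$ entropy bound against a microscopic estimate goes back to [8]. Distributing entropy over scales is familiar from [9, 17], and estimating displacement by Fisher information along a diffusion from [14].

Section 2 gives the assumptions and an example, and Section 3 describes the algorithm. Section 4 proves the main results. Section 5 applies them to rough penalties, including denoising models. Section 6 shows their limits, and Section 7 concludes.

## 2 Notation, Main Definitions and an Illustrative Example

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^n$, independent of everything else, and

$$P_rg(x):=\mathbb E\,g(x+r\xi).$$

If $g$ is $\lambda$-Lipschitz, then so is $P_rg$, and $|g-P_rg|\le\lambda r\sqrt n$. We measure vectors in units of $\sqrt n$ and function values in units of $n$. We fix a radius $r\in(0,1/8]$.

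**Assumption A1.** *We have $f=\varphi-\psi$, where $\varphi,\psi:\mathbb R^n\to\mathbb R$ are convex and $\nabla\varphi$ is $\Lambda_1$-Lipschitz.*

As in [6, Section 3.1.2], we use $f_1=\varphi+\frac\rho2\|\cdot\|^2$ and $f_2=\psi+\frac\rho2\|\cdot\|^2$.

**Assumption A2.** *We have $f=F+W$, where $F$ is differentiable and, for some $G,\Lambda>0$ and $\alpha\ge0$:*

1. *$W$ is $G\sqrt n$-Lipschitz;*
2. *$W-\frac\Lambda2\|\cdot\|^2$ is concave;*
3. *$\|\nabla P_rW(x)\|\le\alpha\sqrt n$ for all $x$.*

The regime of interest has $G$ of order one, $\alpha$ and $r$ small, and $\Lambda r$ much smaller than $\sqrt{\log(1/r)}$. If $\nabla F$ is $L$-Lipschitz, then $\|\nabla P_rf-\nabla F\|\le(\alpha+Lr)\sqrt n$, so $F$ is essentially the Gaussian smoothing of $f$. The algorithm is not given the splitting $F+W$.

**Assumption A3.** *The initial state $(x^0,v^0)\in\mathbb R^{2n}$ has a density bounded by $s^{-2n}$, for some $s>0$.*

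For instance, the state may be uniform on a cube of side $s$.

We write $S(Z)$ for the differential entropy of a random vector $Z$. We use the following standard facts [5].

- If $Z$ has density at most $D$, then $S(Z)\ge-\log D$.
- If $Z\in\mathbb R^n$ and $\mathbb E\|Z-c\|^2\le n\sigma^2$, then $S(Z)\le\frac n2\log(2\pi e\sigma^2)$. Entropy is subadditive, and adding an independent vector does not decrease it.
- (De Bruijn's identity.) If $Z$ is bounded and $\mu_\tau$ is the density of $Z+\sqrt\tau\,\xi$, then $\frac d{d\tau}S(\mu_\tau)=\frac12J(\mu_\tau)$ for $\tau>0$, where $J(\mu)=\int\|\nabla\mu\|^2/\mu$.

**Example 1** (Small inertia does not suffice.) Let $0<\varepsilon\le1/20$ and

$$f(x)=\sum_{i=1}^nq(x_i),\qquad q(t)=\tfrac12t^2+8\varepsilon\cos(t/\varepsilon).$$

Take $\Lambda_1=9/\varepsilon$, $\varphi=\frac{\Lambda_1}2\|\cdot\|^2$, $\psi=\varphi-f$, and $\rho=h^{-2}$ with $0<h\le\varepsilon^2/9$. With $\tau=1/(\rho+\Lambda_1)$, rule (2) becomes

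$$x^{k+1}=x^k-\tau\nabla f(x^k)+\gamma\tau(x^k-x^{k-1}).$$

Start from any $x^0\in[1,2]^n$ and $x^{-1}=x^0-hv^0$, with $v^0\in[-\frac12,\frac12]^n$. Suppose that $0\le\gamma\tau\le1/2$. This includes DCA and the whole parameter range of [6].

Fix $i$. The derivative $q'$ has a zero $c$ with $\frac32h\le x_i^0-c\le\frac32h+2\pi\varepsilon$, so $c\ge1/2$. Put $y^k=x_i^k-c$. The inequalities $y^k>0$ and $y^{k-1}\le\frac43y^k$ hold for $k=0$. Since $|q''|\le\Lambda_1$ and $\tau\Lambda_1\le1/12$, they imply

$$y^{k+1}\ge\big(1-\tfrac13\gamma\tau-\tau\Lambda_1\big)y^k\ge\tfrac34y^k .$$

They therefore hold for all $k$. Hence $x_i^k\ge1/2$ for all $i$ and $k$, and

$$f(x^k)-\min f\ge\big(\tfrac18-16\varepsilon\big)n\qquad\text{for all }k.$$

Now draw the initial state uniformly from the same cube and take $\gamma=(1-2h)\rho$. Corollary 1 below shows that, for small $\varepsilon$, the gap falls below any prescribed $\delta n$ with probability at least $1-e^{-n}$.

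## 3 The Inertial DC Algorithm with Weak Friction

---

**Algorithm 1** InDCA with weak friction

1. Choose a friction $\nu>0$ and a step $0<h\le\min\{r,\,1/\Lambda_1,\,1/(2\nu)\}$.
2. Set $\rho=h^{-2}$, $\beta=1-\nu h$ and $\gamma=\beta\rho$.
3. Draw $(x^0,v^0)$ and set $x^{-1}=x^0-hv^0$.
4. For $k=0,1,2,\ldots$, take $g^k\in\partial\psi(x^k)$ and compute
$$x^{k+1}=\arg\min_x\ \varphi(x)-\langle g^k,x\rangle+\frac\rho2\big\|x-x^k-\beta(x^k-x^{k-1})\big\|^2 .$$

---

This is rule (2), with $\gamma$ in the range of [19]. We take $g^k$ to be a Borel function of $x^k$, such as the subgradient of least norm. When $\varphi=\frac{\Lambda_1}2\|\cdot\|^2$, the algorithm is the classical heavy-ball method.

Put $v^k=(x^k-x^{k-1})/h$. The optimality condition of the subproblem is

$$v^{k+1}=\beta v^k-h\big(\nabla\varphi(x^{k+1})-g^k\big),\qquad x^{k+1}=x^k+hv^{k+1}. \tag{3}$$

We first record a version of the energy inequality of [6, 19].

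**Lemma 1** *Assume A1 and let $H_k=f(x^k)+\frac12\|v^k\|^2$. Then*

$$H_{k+1}\le H_k-\tfrac12\nu h\|v^k\|^2,$$

*and $f\le H_k$ on the segment $[x^k,x^{k+1}]$.*

*Proof* The point $x^{k+1}$ minimizes the $\rho$-strongly convex function

$$m(x)=\varphi(x)-\psi(x^k)-\langle g^k,x-x^k\rangle+\tfrac\rho2\|x-x^k-\beta hv^k\|^2,$$

which majorizes $f$. Thus

$$H_{k+1}\le m(x^{k+1})+\tfrac\rho2\|x^{k+1}-x^k\|^2\le m(x^k)=f(x^k)+\tfrac12\beta^2\|v^k\|^2 .$$

The first claim follows from $1-\beta^2\ge\nu h$. On the segment we have $f\le m\le m(x^k)\le H_k$. □

The next lemma needs no smoothness of $\psi$.

**Lemma 2** *Under A1 and A3, the state $(x^k,v^k)$ has a density bounded by $s^{-2n}e^{(2\nu+1)khn}$.*

*Proof* The step $(x,v)\mapsto(x',v')$ is a bijection. Its inverse is the composition

$$(x',v')\mapsto(x,x')\mapsto(x,y)\mapsto(x,v),$$

where

$$x=x'-hv',\qquad y=x'+h^2\nabla\varphi(x'),\qquad v=\frac{y-x-h^2g(x)}{\beta h}.$$

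The first map multiplies volumes by $h^n$. For fixed $x$, the second is $(1+h^2\Lambda_1)$-Lipschitz and the third is affine with determinant $(\beta h)^{-n}$. By Fubini's theorem, one step multiplies a density bound by at most $((1+h^2\Lambda_1)/\beta)^n\le e^{(2\nu+1)hn}$. □

In particular, almost surely every $x^k$ is a point of differentiability of $\psi$. Under A2 we may therefore write (3) as

$$v^{k+1}=\beta v^k-h\nabla F(x^k)-(I^{k+1}-I^k), \tag{4}$$

where

$$I^k:=h\sum_{l<k}\big(\nabla W(x^l)+e^l\big),\qquad e^l:=\nabla\varphi(x^{l+1})-\nabla\varphi(x^l).$$

Note that $\|e^l\|\le\Lambda_1h\|v^{l+1}\|\le\|v^{l+1}\|$.

## 4 Convergence Analysis

Let $R,T\ge1$. We call the run *$(R,T)$-moderate* if there is a fixed point $c$ such that, almost surely, whenever $kh\le T+1$,

$$\|x^k-c\|\le R\sqrt n,\qquad \|v^k\|\le R\sqrt n,\qquad \|v^{k+1}-v^k\|\le hR\sqrt n .$$

This property will be verified in Theorems 2 and 3. Define

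$$N=\big\lfloor\tfrac13\log_2(1/r)\big\rfloor\ge1,\qquad \Delta=\log\frac{2\pi e(R^2+1)}{s^2}+(2\nu+1)T,$$

$$\theta_p=\sqrt{\frac{2(\Delta+p+1)}N}+4Rr^{1/3}. \tag{6}$$

For a moderate run, A3 forces $s^2\le2\pi eR^2$, so $\Delta>0$. None of these quantities depends on $n$, and $\theta_p=O(1/\sqrt{\log(1/r)})$ as $r\to0$.

The following lemma is the core of the analysis. It says that a free particle cannot stay correlated with the fine structure of a function at many different times without a large loss of entropy.

**Lemma 3** *Let $(X,V)\in\mathbb R^{2n}$ have a bounded density with compact support, and put $D=S(X,V+\xi)-S(X,V)$. Let $g:\mathbb R^n\to\mathbb R$ be $\lambda$-Lipschitz, and let $t_i=2^it_0$ with $t_0\ge r$. Then*

$$\frac1N\sum_{i=0}^{N-1}\big|\mathbb E\,(g-P_rg)(X+t_iV)\big|\le\lambda r\sqrt{\frac{3D}{2N}} .$$

*Proof* Let $\mu_\tau$ be the conditional density of $V+\sqrt\tau\,\xi$ given $X=x$, and let $u$ be $\lambda'$-Lipschitz. The heat equation and the Cauchy–Schwarz inequality give

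$$\Big|\frac d{d\tau}\int u\,\mu_\tau\Big|=\frac12\Big|\int\langle\nabla u,\nabla\mu_\tau\rangle\Big|\le\frac{\lambda'}2\sqrt{J(\mu_\tau)} .$$

Integrating and using de Bruijn's identity, we obtain for $0<\tau<\tau'$

$$\Big|\int u\,(\mu_{\tau'}-\mu_\tau)\Big|\le\lambda'\sqrt{\tfrac12(\tau'-\tau)\big(S(\mu_{\tau'})-S(\mu_\tau)\big)} . \tag{7}$$

For $j\ge0$, set $\eta_j=r/t_j\le1$ and

$$d_j=S(X,V+\eta_j\xi)-S(X,V+\eta_{j+1}\xi).$$

Since $S(X,V+\eta\xi)$ is nondecreasing in $\eta\ge0$, we have $d_j\ge0$ and $\sum_jd_j\le D$.

Apply (7) with $u=g(x+t_i\,\cdot)$, $\lambda'=\lambda t_i$, $\tau=\eta_{j+1}^2$ and $\tau'=\eta_j^2$. Average over $X$, using Jensen's inequality and the chain rule for entropy. This gives

$$\big|\mathbb E\,g(X+t_i(V+\eta_j\xi))-\mathbb E\,g(X+t_i(V+\eta_{j+1}\xi))\big|\le\lambda r\,2^{i-j}\sqrt{3d_j/8}.$$

For $j=i$ the first expectation is $\mathbb E\,P_rg(X+t_iV)$. As $j\to\infty$ it tends to $\mathbb E\,g(X+t_iV)$. Summation over $j\ge i$ yields

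$$\big|\mathbb E\,(g-P_rg)(X+t_iV)\big|\le\lambda r\sqrt{3/8}\,\sum_{l\ge0}2^{-l}\sqrt{d_{i+l}} .$$

For each $l$ we have $\sum_{i<N}\sqrt{d_{i+l}}\le\sqrt{ND}$, and the result follows. □

We now transfer this estimate to the iterates.

**Proposition 1** *Assume A1 and A3, and let the run be $(R,T)$-moderate. Let $g$ be $\lambda$-Lipschitz and $p>0$. With probability at least $1-e^{-pn}$,*

$$\max_{k\le T/h}\ h\sum_{l<k}(g-P_rg)(x^l)\le\lambda r\sqrt n\,T\theta_p . \tag{8}$$

*Proof* Put $u=g-P_rg$. This function is $2\lambda$-Lipschitz and bounded in absolute value by $\lambda r\sqrt n$. Let

$$m_i=2^i\lceil r/h\rceil,\qquad t_i=m_ih .$$

Then $r\le t_0\le2r$, and $t_i\le2^Nr\le r^{2/3}$ for $i<N$.

Fix $i<N$ and $k\le T/h$. Replacing $u(x^l)$ by $u(x^{l+m_i})$ in $h\sum_{l<k}u(x^l)$ changes the sum by at most $2t_i\lambda r\sqrt n$. By the bound on the acceleration,

$$\|x^{l+m_i}-x^l-t_iv^l\|\le h\sum_{j=1}^{m_i}\|v^{l+j}-v^l\|\le R\sqrt n\,t_i^2\le R\sqrt n\,r^{4/3}.$$

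We may thus also replace $x^{l+m_i}$ by $x^l+t_iv^l$, at a further cost of $2T\lambda R\sqrt n\,r^{4/3}$. Averaging over $i$ gives

$$h\sum_{l<k}u(x^l)\le h\sum_{l<k}Y_l+4Rr^{1/3}\lambda r\sqrt n\,T,\qquad Y_l:=\frac1N\sum_{i<N}u(x^l+t_iv^l). \tag{9}$$

Let $E$ be the event that (8) fails, and on $E$ let $k^*$ be the first offending index. Suppose that $\mathbb P(E)>e^{-pn}$. Put

$$B=\lambda r\sqrt{2n(\Delta+p+1)/N}.$$

By (6) and (9), we have $h\sum_{l<k^*}Y_l>TB$ on $E$.

For $0\le l<\lfloor T/h\rfloor$, let $E_l=E\cap\{l<k^*\}$ and $q_l=\mathbb P(E_l)/\mathbb P(E)$. Suppose $q_l>0$. By Lemma 2, the law of $(x^l,v^l)$ conditioned on $E_l$ has a density bounded by

$$s^{-2n}e^{(2\nu+1)Tn+pn}/q_l .$$

Under the same law, moderateness gives $S(x^l,v^l+\xi)\le n\log(2\pi e(R^2+1))$. So Lemma 3 applies with $D\le n(\Delta+p)+\log(1/q_l)$. Since $q_l^2\log(1/q_l)\le1\le n$, it follows that

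$$\mathbb E\big[\mathbf 1_{\{l<k^*\}}Y_l\ \big|\ E\big]\le q_l\,\lambda r\sqrt{\frac{3\big(n(\Delta+p)+\log(1/q_l)\big)}{2N}}\le B .$$

The left side is zero when $q_l=0$. Summing over $l$ gives $\mathbb E[h\sum_{l<k^*}Y_l\mid E]\le TB$, a contradiction. □

The exponent $p$ is free, so we can afford a union bound over exponentially many directions. From now on, write $\theta=\theta_{p+2}$ and

$$\chi:=\alpha+2\sqrt{G\Lambda r\theta}. \tag{10}$$

If $\nabla W$ is $\Lambda$-Lipschitz, we may instead take $\chi:=\alpha+\Lambda r\theta$.

**Theorem 1** *Assume A1 and A3, let the run be $(R,T)$-moderate, and let $p>0$.*

*(a) Let $U:\mathbb R^n\to\mathbb R$ be any function with a $\Lambda$-Lipschitz gradient. With probability at least $1-e^{-pn}$,*

$$\max_{k\le T/h}\Big\|h\sum_{l<k}\big(\nabla U-\nabla P_rU\big)(x^l)\Big\|\le2T\Lambda r\theta\sqrt n .$$

*(b) Assume also A2. With probability at least $1-e^{-pn}$,*

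$$\max_{k\le T/h}\Big\|h\sum_{l<k}\nabla W(x^l)\Big\|\le2T\chi\sqrt n .$$

*Proof* A $\frac12$-net of the unit sphere, scaled by $\sqrt n$, gives a set $\mathcal N$ of at most $5^n$ vectors of norm $\sqrt n$ such that

$$\sqrt n\,\|y\|\le2\max_{w\in\mathcal N}\langle y,w\rangle\qquad\text{for all }y. \tag{11}$$

We apply Proposition 1, with exponent $p+2$, to one function for each $w\in\mathcal N$. All these estimates hold together with probability at least $1-5^ne^{-(p+2)n}\ge1-e^{-pn}$.

For (a), take $g=\langle\nabla U,w\rangle$. It is $\Lambda\sqrt n$-Lipschitz, and $P_rg=\langle\nabla P_rU,w\rangle$. The claim follows from (8) and (11). Taking $U=W$ also proves (b) with the second definition of $\chi$.

For (b) with definition (10), let $\eta>0$ and

$$g(x)=\frac{W(x)-W(x+\eta w)}\eta .$$

By A2, this function is $(2G\sqrt n/\eta)$-Lipschitz and $P_rg\le\alpha n$. At each point of differentiability of $W$, semiconcavity gives

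$$-\langle\nabla W(x),w\rangle\le g(x)+\tfrac12\Lambda\eta n .$$

Hence (8) implies, for all $k\le T/h$,

$$-h\sum_{l<k}\langle\nabla W(x^l),w\rangle\le Tn\Big(\alpha+\frac{\Lambda\eta}2+\frac{2Gr\theta}\eta\Big).$$

Choose $\eta=2\sqrt{Gr\theta/\Lambda}$ and apply (11). □

On the event of part (b), the sums in (4) satisfy

$$I^*:=\max_{k\le T/h}\|I^k\|\le T\sqrt n\,(2\chi+R\Lambda_1h). \tag{12}$$

### 4.1 Tracking the Smoothed Problem

Let $(\bar x^k,\bar v^k)$ be the heavy-ball sequence for $F$ with the same initial state:

$$\bar v^{k+1}=\beta\bar v^k-h\nabla F(\bar x^k),\qquad \bar x^{k+1}=\bar x^k+h\bar v^{k+1}.$$

The function $F$ need not be convex in the next result.

**Theorem 2** *Assume A1–A3. Suppose that $\nabla F$ is $L$-Lipschitz and that $\|x^0\|$, $\|v^0\|$ and $\|\nabla F(0)\|$ are at most $R_0\sqrt n$ almost surely. Let $T\ge1$ and $p>0$. There are constants $R$ and $C$, depending only on $\nu,T,L,G,R_0$, such that the run is $(R,T)$-moderate and, with probability at least $1-e^{-pn}$,*

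$$\max_{k\le T/h}\big(\|x^k-\bar x^k\|+\|v^k-\bar v^k\|\big)\le C\sqrt n\,(\chi+\Lambda_1h).$$

*Proof* By (3), $v^{k+1}+he^k=\beta v^k-h\nabla f(x^k)$. Monotonicity of $\nabla\varphi$ gives $\langle e^k,v^{k+1}\rangle\ge0$. Therefore

$$\|v^{k+1}\|\le\|v^k\|+h\big(L\|x^k\|+(R_0+G)\sqrt n\big).$$

Together with $\|x^{k+1}\|\le\|x^k\|+h\|v^{k+1}\|$, the discrete Gronwall inequality bounds $\|x^k\|$ and $\|v^k\|$ by a constant times $\sqrt n$ for $kh\le T+2$. Moreover,

$$\|v^{k+1}-v^k\|\le h\big(\nu\|v^k\|+\|\nabla F(x^k)\|+G\sqrt n+\|v^{k+1}\|\big). \tag{13}$$

So the run is moderate.

Put $y^k=x^k-\bar x^k$ and $z^k=v^k-\bar v^k+I^k$. Then $y^0=z^0=0$, and (4) gives

$$z^{k+1}=\beta z^k+\nu hI^k-h\big(\nabla F(x^k)-\nabla F(\bar x^k)\big),\qquad y^{k+1}=y^k+h(z^{k+1}-I^{k+1}).$$

For $k+1\le T/h$ it follows that

$$\|z^{k+1}\|\le\|z^k\|+hL\|y^k\|+\nu hI^*,\qquad \|y^{k+1}\|\le\|y^k\|+h\|z^{k+1}\|+hI^* .$$

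Gronwall's inequality bounds $\|y^k\|+\|z^k\|$ by $I^*$ times a constant depending on $\nu,L,T$. Now apply (12). □

### 4.2 Global Near-Optimality

For convex $F$ we obtain a bound that holds for all later iterates and does not involve the curvature of $F$.

**Theorem 3** *Assume A1–A3, and let $F$ be convex with a minimizer $x^*$. Suppose there are constants $H$ and $R_0\ge1$ such that:*

- *$H_0\le H\le\inf f+\frac12R_0^2n$ almost surely;*
- *$\|x-x^*\|\le R_0\sqrt n$ and $\|\nabla F(x)\|\le R_0\sqrt n$ whenever $f(x)\le H$.*

*Let $T\ge1$, $p>0$ and $R=(\nu+2)R_0+G$. With probability at least $1-e^{-pn}$,*

$$\sup_{k\ge T/h}\frac{f(x^k)-\min f}n\le C\Big(\frac1T+T(\chi+\Lambda_1h)+r\Big),$$

*where $C$ depends only on $\nu$, $G$ and $R_0$. Every cluster point of $\{x^k\}$ satisfies the same bound.*

*Proof* Translate so that $x^*=0$. By Lemma 1, all iterates lie in the compact set $\{f\le H\}$, and

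$$\|v^k\|\le R_0\sqrt n,\qquad h\sum_{k\ge0}\|v^k\|^2\le R_0^2n/\nu . \tag{14}$$

By (13), the run is $(R,T)$-moderate.

A minimizer $\hat x$ of $f$ lies in the same set. Comparing $W$ with $P_rW$, we get

$$|W(x^k)-W(\hat x)|\le2(Gr+\alpha R_0)n .$$

Since $F(\hat x)\ge F(0)$ and $F$ is convex,

$$f(x^k)-\min f\le\langle\nabla F(x^k),x^k\rangle+2(Gr+\alpha R_0)n . \tag{15}$$

Let $M=\lfloor T/h\rfloor$, so that $T/2\le Mh\le T$, and put $w^k=v^k+I^k$. Equation (4) reads

$$h\nabla F(x^k)=w^k-w^{k+1}-\nu hv^k .$$

Summation by parts gives

$$h\sum_{k<M}\langle\nabla F(x^k),x^k\rangle=\langle w^0,x^0\rangle-\langle w^M,x^M\rangle+h\sum_{k=1}^M\langle w^k,v^k\rangle-\nu h\sum_{k<M}\langle v^k,x^k\rangle .$$

For $k\ge1$ we have $h\langle v^k,x^k\rangle\ge\frac12(\|x^k\|^2-\|x^{k-1}\|^2)$. The last term, including its sign, is therefore at most $\nu(\frac12+h)R_0^2n\le\nu R_0^2n$. Using (14) for the other terms, we find

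$$h\sum_{k<M}\langle\nabla F(x^k),x^k\rangle\le(2+\nu+\nu^{-1})R_0^2n+(1+T)R_0\sqrt n\,I^* . \tag{16}$$

Since $H_k$ is nonincreasing,

$$Mh\,(H_M-\min f)\le h\sum_{k<M}\big(f(x^k)-\min f\big)+\frac h2\sum_{k<M}\|v^k\|^2 .$$

Insert (14), (15), (16) and (12), and use $\alpha\le\chi$. This bounds $(H_M-\min f)/n$ by the stated quantity. Finally, $f(x^k)\le H_M$ for all $k\ge M$, and $f$ is continuous. □

## 5 Application of Interest: Rough Penalties and Image Denoising

Fix $\kappa\ge1$. We consider two classes of perturbations with length scale $\varepsilon$.

**(L) Sums of terms with bounded overlap.** Here

$$W(x)=\varepsilon\sum_jV_j(\Pi_jx/\varepsilon),$$

where the $\Pi_j$ are nonzero orthogonal projections with $\sum_j\Pi_j\preceq\kappa I$. Each $V_j:\mathbb R^n\to[-\kappa,\kappa]$ is $\kappa$-Lipschitz, and $V_j-\frac\kappa2\|\cdot\|^2$ is concave. The terms may be different, nonperiodic and nonsmooth, and the projections may be dense.

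**(P) Periodic perturbations with arbitrary coupling.** Here $W(x)=\varepsilon V(x/\varepsilon)$, where $V$ is $2\pi$-periodic in each variable and $\nabla V$ is $\kappa$-Lipschitz.

In both classes $W$ can have height of order $\varepsilon n$ and slope of order $\sqrt n$.

**Proposition 2** *Let $K\ge2$ and $r=K\varepsilon$. Conditions 1–3 of A2 hold with*

$$\text{(L)}\quad G=\kappa^2,\quad\Lambda=\kappa^2/\varepsilon,\quad\alpha=\kappa^2/K;$$

$$\text{(P)}\quad G=\pi\kappa,\quad\Lambda=\kappa/\varepsilon,\quad\alpha=2\pi\kappa e^{-K^2/4}.$$

*Proof* In case (L), taking traces shows that there are at most $\kappa n$ terms. For vectors $u_j$ in the ranges of the $\Pi_j$, it follows that

$$\Big\|\sum_ju_j\Big\|\le\sqrt\kappa\,\Big(\sum_j\|u_j\|^2\Big)^{1/2}\le\kappa\sqrt n\,\max_j\|u_j\| .$$

Applied to the gradients of the terms, this gives $G$. The value of $\Lambda$ follows from $\sum_j\|\Pi_jx\|^2\le\kappa\|x\|^2$. If $w_j$ denotes the $j$th term, then

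$$\nabla P_rw_j(x)=r^{-1}\,\mathbb E\big[w_j(x+r\xi)\,\Pi_j\xi\big].$$

This vector lies in the range of $\Pi_j$ and has norm at most $\kappa\varepsilon/r$, which gives $\alpha$.

In case (P), every point is within $\pi\sqrt n$ of a minimizer of $V$, which gives $G$. The value of $\Lambda$ is immediate. Modulo $2\pi$, each coordinate of $y+K\xi$ has density at least $1-q$ with respect to the uniform law, where

$$q=2\sum_{j\ge1}e^{-j^2K^2/2}\le4e^{-K^2/2}.$$

We can therefore couple $y+K\xi$ with a uniform point of the torus so that their mean squared distance is at most $\pi^2qn$. Since $\nabla V$ has mean zero on the torus,

$$\|\mathbb E\,\nabla V(y+K\xi)\|\le\kappa\pi\sqrt{qn}. \qquad □$$

**Corollary 1** *Let $f=F+W$ satisfy A1, with $W$ in class (L) or (P) and $\nabla F$ being $L$-Lipschitz. Assume A3, let $p>0$, and run Algorithm 1 with $h\le\varepsilon/\max\{1,\Lambda_1\}$. Put $\ell=\log(1/\varepsilon)$.*

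*(a) Suppose that $\|x^0\|,\|v^0\|,\|\nabla F(0)\|\le R_0\sqrt n$, and fix $T\ge1$. There are $C$ and $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, with probability at least $1-e^{-pn}$,*

$$\max_{k\le T/h}\frac{\|x^k-\bar x^k\|}{\sqrt n}\le\begin{cases}C\ell^{-1/6}&\text{in class (L)},\\[2pt] C\sqrt{(\log\ell)/\ell}&\text{in class (P)}.\end{cases}$$

*(b) Suppose that $F$ is $\mu$-strongly convex with minimizer $x^*$, and that $\|x^0-x^*\|,\|v^0\|\le R_0\sqrt n$. For every $\delta>0$ there are $T$ and $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, with probability at least $1-e^{-pn}$,*

$$f(x^k)\le\min f+\delta n\qquad\text{for all }k\ge T/h .$$

*The constants depend only on $\kappa,L,R_0,s,\nu,p$, together with $T$ in (a) and $\mu,\delta$ in (b). In particular, they do not depend on $n$.*

*Proof* Take $K=\ell^{1/6}$ in class (L) and $K=\sqrt{2\log\ell}$ in class (P). For fixed $T$ and $R$, we then have $\theta=O(\ell^{-1/2})$ and $\Lambda_1h\le\varepsilon$. Proposition 2 gives $\chi=O(\ell^{-1/6})$ in class (L). With the second definition of $\chi$, it gives $\chi=O(\sqrt{(\log\ell)/\ell})$ in class (P). Part (a) follows from Theorem 2.

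For (b), note that

$$\tfrac\mu2\|x-x^*\|^2-G\sqrt n\,\|x-x^*\|\le f(x)-f(x^*)\le\tfrac L2\|x-x^*\|^2+G\sqrt n\,\|x-x^*\| .$$

Hence the hypotheses of Theorem 3 hold, with a larger $R_0$ that is independent of $n$ and $\varepsilon$. Choose $T$ large and then $\varepsilon$ small. □

One may always take $\varphi=\frac12(L+\Lambda)\|\cdot\|^2$. Then $\Lambda_1=O(1/\varepsilon)$, and for fixed $\delta$ part (b) needs $O(\varepsilon^{-2})$ iterations in every dimension.

**Denoising models.** The rational, arctangent and exponential penalties in [6, Table 2] have the form $\phi_a(t)=\phi_1(at)/a$, where $\phi_1$ and its first two derivatives are bounded on $[0,\infty)$. Apply the pseudo-Huber smoothing of [6, Section 6] with parameter $\varepsilon=1/a$. The regularizer becomes

$$W(x)=\varepsilon\sum_{i=1}^n\phi_1\Big(\sqrt{1+\|(\nabla x)_i\|^2/\varepsilon^2}-1\Big).$$

Each term involves at most three pixels, and each pixel occurs in at most three terms. So $W$ belongs to class (L) with an absolute constant $\kappa$.

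Corollary 1 therefore applies with $F(x)=\frac\mu2\|x-b\|^2$, and also after adding a convex regularizer of bounded curvature to $F$. For large $a$, the algorithm reaches a prescribed accuracy per pixel relative to the global minimum, uniformly in the image size. This statement concerns the smoothed model. It does not cover the parameter values used in the experiments of [6].

## 6 Limits of the Guarantees

We use the quadratic $\varphi$ of Example 1. For separable $f$, the coordinates then evolve independently, and Lemma 1 applies to each of them.

**Example 2** (The logarithm is necessary.) Take the function of Example 1, which is in class (P). Let $(x^0,v^0)$ be uniform on $[1,2]^n\times[-\frac12,\frac12]^n$. Run Algorithm 1 with $\nu=2$ and $h\le\varepsilon^2/9$, where $\varepsilon$ is small.

Suppose that

$$\cos(x_i^0/\varepsilon)\le-\tfrac12\qquad\text{and}\qquad|v_i^0|\le\sqrt\varepsilon .$$

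These events are independent across $i$, and each has probability greater than $\varepsilon$. Let $c$ be the largest multiple of $2\pi\varepsilon$ below $x_i^0$. Then $x_i^0-c\le4\pi\varepsilon/3$, and

$$q(c)-q(x_i^0)\ge12\varepsilon-\tfrac{8\pi}3\varepsilon>\tfrac12(v_i^0)^2 .$$

By Lemma 1, the coordinate never crosses $c$. Thus $x_i^k\ge1/2$ for all $k$.

Let $n\ge\ell$ and $m=\lfloor n/\ell\rfloor$. With probability greater than $\varepsilon^m\ge e^{-n}$, the first $m$ coordinates are trapped in this way. As $h\to0$, the reference coordinates converge, uniformly in the initial state, to $(x_i^0+(x_i^0+v_i^0)t)e^{-t}$. This is at most $1/10$ in absolute value at $t=5$. For $k=\lfloor5/h\rfloor$ and small $\varepsilon$, it follows that

$$\mathbb P\Big(\frac{\|x^k-\bar x^k\|}{\sqrt n}\ge\frac1{4\sqrt{2\ell}}\Big)>e^{-n}.$$

At confidence $1-e^{-n}$, the periodic bound in Corollary 1(a) is therefore optimal up to the factor $\sqrt{\log\ell}$.

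**Example 3** (Small height cannot replace smoothing.) Let $e_1$ be the first coordinate vector, fix $\varepsilon\le1/20$, and put

$$F(x)=\tfrac12\|x-\sqrt n\,e_1\|^2,\qquad W(x)=-4\varepsilon n\cos\frac{x_1}{\varepsilon\sqrt n}.$$

This $W$ has height $O(\varepsilon n)$, slope $O(\sqrt n)$ and curvature $O(1/\varepsilon)$, as in Section 5. However, for large $n$, smoothing at a fixed radius hardly changes its gradient.

Start anywhere in $[-1,1]^{2n}$. The initial energy of the first coordinate is at most

$$\big(\tfrac12-4\varepsilon\big)n+O(\sqrt n+1/\varepsilon).$$

Its part of the objective at $x_1=\pi\varepsilon\sqrt n$ is at least $(\frac12+(4-\pi)\varepsilon)n$. For large $n$, Lemma 1 gives $x_1^k<\pi\varepsilon\sqrt n$ for all $k$. Since $\min f\le4\varepsilon n$,

$$f(x^k)-\min f\ge\big(\tfrac12(1-\pi\varepsilon)^2-8\varepsilon\big)n\qquad\text{for all }k,$$

whatever the friction. So bounds on height, slope and curvature alone give no dimension-free guarantee, and condition 3 of A2 cannot be dropped.

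## 7 Concluding Remarks

With weak friction and a random initial state, the inertial DC algorithm filters out roughness that Gaussian smoothing would remove, without drawing any further samples. For two-scale objectives with a convex coarse part, this yields global near-optimality with constants independent of the dimension. Example 1 shows that inertia beyond the range analyzed in [6] is needed.

Three restrictions remain. First, $f_1$ must be smooth, because the proximal map of a nonsmooth function can collapse volume and Lemma 2 then fails. Second, the roughness must occupy a narrow band of scales, although Theorem 1 can be applied separately to each of finitely many bands. Third, the rates are logarithmic. Example 2 shows that this is unavoidable at exponentially high confidence. We do not know whether dimension-free polynomial rates hold at constant confidence.
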